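\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A short proof of the sticky law of large numbers in treespace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fr\'echet means of phylogenetic trees often have unresolved topologies. Skwerer's sticky law of large numbers gives a condition under which the sample mean eventually has exactly the topology of the population mean. We prove this law in every codimension, assuming only a first moment, from one two-sided estimate for the squared distance. The lower bound comes from splitting a path into two paths, and the upper bound from adding two paths. The partially sticky part of the original statement is false as printed. We give a counterexample and prove a corrected version.
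\end{abstract}

\section{Introduction}

In the treespace $\T_r$ of \citet{BHV} (BHV treespace), a mean tree can lack some edges and go on lacking them when the data are perturbed. This behavior is called \emph{stickiness}. Let $\bar T$ be the Fr\'echet mean of a distribution $\mu$ on $\T_r$, and let $\bar T_n$ be the mean of $n$ independent observations. The sticky law of large numbers (LLN) of \citet[Sec.~4.4]{Skwerer} describes the topology of $\bar T_n$ through the derivatives of the Fr\'echet function in directions perpendicular to the orthant of $\bar T$. It has a sticky, a partially sticky and a non-sticky case.

Our subject is a short proof of this law, Thm.~\ref{thm:sticky}. The sticky and non-sticky cases are proved as originally stated. The partially sticky case needs two qualifications.
\begin{itemize}
\item[1.] It asserts that a derivative which is positive at $\bar T$ is positive throughout the open orthant of $\bar T$ once $n$ exceeds a random $N$. This is true of the population derivative. It is also true of the sample derivative, but then $N$ must depend on the direction.
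\item[2.] It asserts that $\bar T_n$ has positive probability of lying in the orthant of any direction with derivative zero. This is false in general. It holds if $\mu$ gives that orthant positive mass, as is assumed in the open book theorem on which the statement is modeled.
\end{itemize}

Sec.~\ref{sec:earlier} reviews earlier proofs. Sec.~\ref{sec:means} contains the definitions and the distance estimate, and Sec.~\ref{sec:lln} completes the proof. Sec.~\ref{sec:ext}, which the proof does not use, shows that neither qualification can be dropped and describes what the sample mean does in a direction with derivative zero.

\section{Earlier results on stickiness}\label{sec:earlier}

The space $\T_3$ is a book with three pages. For open books with mass on every page, \citet[Thm.~4.3]{Hotz} fold the book onto one page at a time, which reduces the sticky LLN to the law of large numbers for finitely many real variables. \citet{BLO13,BLO18} treat $\T_4$ and codimension one in $\T_r$, and \citet{Jaffe} finds the tail of the time at which sticking occurs on an open book.

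In higher codimension there is a continuum of perpendicular directions, and the derivative in each must be controlled at a base point that moves with the sample. \citet{Skwerer} computes these derivatives from the geodesic supports of \citet{OP} and the vistal cells of \citet{MOP}. \citet{BL} obtain the sticky case from an analysis of the logarithm map and its limits. The shortest proof known to us is that of \citet[Thm.~4]{LVNH}, who also show that several notions of stickiness are equivalent. It uses a spherical join decomposition of the space of directions, a first variation formula and its Lipschitz dependence on the measure \citep[see][]{LVH}, the constancy of perpendicular derivatives along an orthant, the Wasserstein contraction property of means, and Wasserstein convergence of empirical measures.

Here these ingredients are replaced by Lem.~\ref{lem:key} and the strong law for real variables. No description of geodesics, space of directions or transport of measures is needed. Lem.~\ref{lem:key} and its proof appear to be new, but several ideas around it are not. That perpendicular derivatives do not depend on the base point is stated by \citet{Skwerer}, \citet[Cor.~1]{LVNH} and \citet[Lem.~3.9]{LNH}. The last paper also reduces them to derivatives at the origins of smaller treespaces. The quantity $\ip{V}{\pi T}$ below generalizes the folded coordinate of \citet{Hotz} and plays the role of the ``pull'' of \citet{LVH}. Our final step, comparing the sample mean with its contraction, is the same as in \citet{LVNH}.

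\section{Fr\'echet functions of probability measures on treespace}\label{sec:means}

\subsection{BHV treespace and Fr\'echet means}

Let $S$ be the set of splits of $\{0,1,\ldots,r\}$; pendant splits may be included or left out. A \emph{tree} is a vector $T\in\mathbb{R}_{\ge0}^S$ whose support $E_T$, the set of its \emph{edges}, is pairwise compatible. Treespace $\T_r$ is the set of all trees. The trees with edge set $E_T$ form the \emph{open orthant} of $T$, and its closure is written $\Or(T)$. Paths are piecewise linear, $\norm{\cdot}$ is the Euclidean norm, and $d(Z,T)$ is the length of a shortest path in $\T_r$ from $Z$ to $T$. Thus $d(Z,T)\ge\norm{Z-T}$, with equality when $Z$ and $T$ share a closed orthant.

We use two standard results. First, $\T_r$ is a CAT(0) space in which shortest paths exist and closed balls are compact, and it is the Euclidean cone over its unit sphere \citep[Sec.~4]{BHV}. The cone property means that
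\begin{equation}\label{eq:cone}
d^2(Z,T)=\norm Z^2+\norm T^2-2\ip ZT,\qquad \ip ZT:=\norm Z\,\norm T\cos\theta,
\end{equation}
where $\theta$ depends only on the rays through $Z$ and $T$. The bracket is not the dot product of $\mathbb{R}^S$, but it is positively homogeneous in each argument.

Second, let $\nu$ be a probability measure on $\T_r$. Throughout, all such measures are assumed to satisfy $\int\norm T\,d\nu<\infty$. The \emph{Fr\'echet function}
\[
F_\nu(Z)=\int\big(d^2(Z,T)-\norm T^2\big)\,d\nu(T)=\norm Z^2-2\int\ip ZT\,d\nu(T)
\]
is normalized here so that it is finite without a second moment. It is convex along geodesics and has a unique minimizer $\bar T_\nu$, the \emph{Fr\'echet mean}, which satisfies
\begin{equation}\label{eq:var}
F_\nu(Z)\ge F_\nu(\bar T_\nu)+d^2(Z,\bar T_\nu)\qquad\text{for all }Z
\end{equation}
\citep[Props.~4.3 and 4.4]{Sturm}.

The \emph{energy} of a path $\gamma$ is $\int\norm{\gamma'(s)}^2ds$. By the Cauchy--Schwarz inequality, the least energy of a path from $Z$ to $T$ in time $\tau$ is $d^2(Z,T)/\tau$. Energy is a sum over coordinates, and setting some coordinates to zero keeps a path inside $\T_r$. So a path of least energy uses only edges of its two endpoints.

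\subsection{Differential analysis in perpendicular directions}

\begin{defn}
Fix a compatible set $E$. Let $L$ be the set of splits outside $E$ that are compatible with every member of $E$. The \emph{normal space} $\N$ is the set of trees with all edges in $L$. For any tree $T$, let $\pi T\in\N$ be obtained by setting the coordinates outside $L$ to zero.
\end{defn}

The trees containing every edge of $E$ form an open set. They are exactly the sums $X+V$ with $E_X=E$ and $V\in\N$. The points $Y=X+V$ with $V\ne0$ are the ones \emph{perpendicular} to $\Or(X)$ at $X$, and the \emph{directional derivative} toward such a point is
\[
F'_\nu(X,X+V)=\lim_{t\downarrow0}\frac{F_\nu(X+tV)-F_\nu(X)}{t}.
\]

\begin{lem}\label{lem:key}
Let $E_X=E$ and let $T$ be any tree. There is $\delta>0$ such that for all $V\in\N$,
\[
\norm V^2\;\le\; d^2(X+V,T)-d^2(X,T)+2\ip V{\pi T}\;\le\;\norm V^2/\delta .
\]
\end{lem}

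\begin{proof}
Put $W=\pi T$, $R=T-W$ and $K=d^2(X,R)+\norm W^2$.

Let $\gamma$ be a path of least energy from $X+V$ to $T$ in time $1$. Then $\gamma-\pi\gamma$ runs from $X$ to $R$, the path $\pi\gamma$ runs from $V$ to $W$, and their energies add up to that of $\gamma$. Hence
\begin{equation}\label{eq:lower}
d^2(X+V,T)\ge d^2(X,R)+d^2(V,W)=K-2\ip VW+\norm V^2 .
\end{equation}

Now let $\alpha$ be a path of least energy from $X$ to $R$ in time $1$. It uses only edges of $X$ and $R$, and so none in $L$. Choose $\delta\in(0,1]$ such that $\alpha(s)$ contains every edge of $E$ for $s\le\delta$. For these $s$ its edge set is exactly $E$, because any further edge would lie in $L$. Let $\beta$ run from $V$ to $\delta W$ with least energy during $[0,\delta]$, and let $\beta(s)=sW$ on $[\delta,1]$. This path stays in $\N$.

The sum $\alpha(s)+\beta(s)$ is a tree for every $s$. For $s\le\delta$ this holds because $\alpha(s)$ has edge set $E$. For $s\ge\delta$ it holds because the edges of $W$ are compatible with those of $X$ and those of $R$. So $\alpha+\beta$ is a path from $X+V$ to $T$. Its two summands use disjoint coordinates, so their energies add, and \eqref{eq:cone} gives
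\begin{equation}\label{eq:upper}
d^2(X+V,T)\le d^2(X,R)+\frac{d^2(V,\delta W)}{\delta}+(1-\delta)\norm W^2=K-2\ip VW+\frac{\norm V^2}{\delta}.
\end{equation}
Taking $V=0$ in \eqref{eq:lower} and \eqref{eq:upper} shows that $K=d^2(X,T)$.
\end{proof}

\begin{cor}\label{cor:der}
Let $D_\nu(V)=-2\int\ip V{\pi T}\,d\nu(T)$. Whenever $E_X=E$ and $V\in\N$,
\[
F'_\nu(X,X+V)=D_\nu(V)\qquad\text{and}\qquad F_\nu(X+V)\ge F_\nu(X)+D_\nu(V).
\]
\end{cor}

\begin{proof}
By Lem.~\ref{lem:key} applied to $tV$, the quotient $\big(d^2(X+tV,T)-d^2(X,T)\big)/t$ tends to $-2\ip V{\pi T}$ as $t\downarrow 0$. For $t\le1$ the triangle inequality bounds its absolute value by $\norm V(\norm V+2\norm X+2\norm T)$, so dominated convergence gives the equality. The inequality follows by integrating the lower bound of the lemma.
\end{proof}

\section{Laws of large numbers for sample means}\label{sec:lln}

Let $T^1,T^2,\ldots$ be independent with distribution $\mu$, let $\bar T=\bar T_\mu$, and from now on take $E=E_{\bar T}$. Write $F_n$, $D_n$ and $\bar T_n$ for $F_\nu$, $D_\nu$ and $\bar T_\nu$ when $\nu$ is the empirical measure of $T^1,\ldots,T^n$. We begin with the classical strong law \citep{Ziezold,Sturm}, together with the uniform estimate behind it.

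\begin{thm}[Strong Law of Large Numbers]\label{thm:slln}
With probability one, $\bar T_n\to\bar T$, and there are numbers $\epsilon_n\to0$ such that
\begin{equation}\label{eq:unif}
|F_n(Z)-F_\mu(Z)|\le\epsilon_n\norm Z,\qquad |D_n(V)-D_\mu(V)|\le\epsilon_n\norm V
\end{equation}
for all $Z\in\T_r$ and $V\in\N$.
\end{thm}

\begin{proof}
For unit trees, $\ip ZT=1-d^2(Z,T)/2$ and $d(Z,T)\le2$. By homogeneity in $T$,
\begin{equation}\label{eq:lip}
|\ip ZT-\ip{Z'}T|\le2\norm T\,d(Z,Z')\qquad\text{if }\norm Z=\norm{Z'}=1 .
\end{equation}
Apply the strong law for real variables to $\norm{T^i}$, and to $\ip Z{T^i}$ for $Z$ in a finite $(1/k)$-net of the unit sphere, for each $k\ge1$. By \eqref{eq:lip}, almost surely $\frac1n\sum_i\ip Z{T^i}\to\int\ip ZT\,d\mu$ uniformly on the sphere. The same argument applies to the trees $\pi T^i$, and homogeneity gives \eqref{eq:unif}. Finally, \eqref{eq:var}, \eqref{eq:unif} and $F_n(\bar T_n)\le F_n(\bar T)$ give
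\begin{equation}\label{eq:stab}
d^2(\bar T_n,\bar T)\le F_\mu(\bar T_n)-F_\mu(\bar T)\le\epsilon_n\big(\norm{\bar T_n}+\norm{\bar T}\big)\le\epsilon_n\big(d(\bar T_n,\bar T)+2\norm{\bar T}\big),
\end{equation}
which forces $d(\bar T_n,\bar T)\to0$.
\end{proof}

Since $\bar T$ minimizes $F_\mu$, no perpendicular derivative at $\bar T$ is negative. The mean is \emph{non-sticky} if it is non-degenerate, that is, if $E$ is a maximal compatible set. Otherwise it is \emph{sticky} if all perpendicular derivatives are positive, and \emph{partially sticky} if one of them is zero.

\begin{thm}[Sticky Law of Large Numbers]\label{thm:sticky}
Let $X$ range over the open orthant of $\bar T$, and $V$ over $\N\setminus\{0\}$.
\begin{itemize}
\item[1.] Sticky case. With probability one there is an $N$ such that, for all $n>N$, $E_{\bar T_n}=E_{\bar T}$ and $F'_n(X,X+V)>0$ for all $X$ and $V$.
\item[2.] Partially sticky case.
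\begin{itemize}
\item[(a)] With probability one, for each $V$ with $F'_\mu(\bar T,\bar T+V)>0$ there is an $N$ such that, for all $n>N$ and all $X$,
\[
F'_\mu(X,X+V)>0,\qquad F'_n(X,X+V)>0,\qquad \bar T_n\ne X+V .
\]
For each $c>0$, one $N$ serves all $V$ with $F'_\mu(\bar T,\bar T+V)\ge c\norm V$.
\item[(b)] Let $Y=\bar T+V$ satisfy $F'_\mu(\bar T,Y)=0$. If $\mu(\Or(Y))>0$, then $\Pr\big(\bar T_n\in\Or(Y)\big)>0$ for every $n$. The same holds with the open orthant of $Y$ in both places.
\end{itemize}
\item[3.] Non-sticky case. With probability one there is an $N$ such that $E_{\bar T_n}=E_{\bar T}$ for all $n>N$.
\end{itemize}
\end{thm}

\begin{proof}
Work on the event of Thm.~\ref{thm:slln}. By Cor.~\ref{cor:der}, the population and sample derivatives equal $D_\mu(V)$ and $D_n(V)$ at every $X$. If $D_\mu(V)\ge c\norm V$ and $\epsilon_n<c$, then Cor.~\ref{cor:der} and \eqref{eq:unif} give
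\begin{equation}\label{eq:main}
F_n(X+V)-F_n(X)\ge D_n(V)\ge(c-\epsilon_n)\norm V>0 .
\end{equation}
This proves 2(a).

Since $\bar T_n\to\bar T$, for large $n$ the tree $\bar T_n$ contains every edge of $E$. So $\bar T_n=X_n+V_n$ with $E_{X_n}=E$ and $V_n\in\N$. In the non-sticky case $\N=\{0\}$, which proves 3. In the sticky case $D_\mu$ is positive on the compact unit sphere of $\N$, and it is continuous there by \eqref{eq:lip}. Hence one $c>0$ serves all $V$ in \eqref{eq:main}. As $\bar T_n$ minimizes $F_n$, it follows that $V_n=0$ for large $n$. This proves 1.

For 2(b), with probability $\mu(\Or(Y))^n>0$ all of $T^1,\ldots,T^n$ lie in $\Or(Y)$. Their Euclidean average $A$ then lies there too, and $\bar T_n=A$ because, for every tree $Z$,
\[
\sum_i d^2(Z,T^i)\ge\sum_i\norm{Z-T^i}^2\ge\sum_i\norm{A-T^i}^2=\sum_i d^2(A,T^i).
\]
The argument for the open orthant is the same.
\end{proof}

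\section{Extensions: more on the partially sticky case}\label{sec:ext}

\subsection{A counterexample to the unqualified statement}

One example shows that the mass hypothesis in 2(b) cannot be dropped, and that $N$ in 2(a) cannot be chosen independently of $V$.

\begin{exmp}\label{ex}
Let $r=5$, and let $X_0$ consist of the split $012|345$ and the pendants, each of length one. For $E=E_{X_0}$, the set $L$ consists of the splits $a_1,a_2,a_3$ that cut off a pair from $\{0,1,2\}$ and the splits $b_1,b_2,b_3$ that cut off a pair from $\{3,4,5\}$. The compatible pairs in $L$ are the pairs $\{a_i,b_j\}$. Identify each split with its unit vector, and define $P:\mathbb{R}^2\to\T_5$ and $\Phi:\T_5\to\mathbb{R}^2$ by
\[
P(x,y)=X_0+x^+a_1+x^-a_2+y^+b_1+y^-b_2,\qquad \Phi(Z)=(Z_{a_1}-Z_{a_2},\,Z_{b_1}-Z_{b_2}).
\]
Neither map lengthens paths, and $\Phi\circ P$ is the identity. So $P$ is an isometric embedding and $d(Z,P(u))\ge\norm{\Phi(Z)-u}$. As in the proof of 2(b), the Fr\'echet mean of a measure on the plane $P(\mathbb{R}^2)$ is therefore its Euclidean mean.

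Let $\mu$ be the law of $P(\xi,-\xi)$, with $\xi$ uniform on $[-1,1]$. Then $\bar T=X_0$ and $\bar T_n=P(\bar\xi_n,-\bar\xi_n)$, where the sample average $\bar\xi_n$ is almost surely nonzero. Since $F_\mu(P(x,y))=F_\mu(\bar T)+x^2+y^2$, the point $Y=P(2,1)$ has $F'_\mu(\bar T,Y)=0$. But $\bar T_n$ almost surely contains $a_2$ or $b_2$. Thus $\Pr(\bar T_n\in\Or(Y))=0$ for every $n$, even though $\Or(Y)$ is closed.

Next let $V=a_1+\eta b_3$ with $\eta>0$. The trees $X_0+tV$ and $P(\xi,-\xi)$ lie in a plane of the same kind, with $b_3$ replacing an unused one of $b_1,b_2$. Their squared distance is therefore $(t-\xi)^2+(t\eta+|\xi|)^2$. Hence $D_\mu(V)=\eta>0$, while $D_n(V)\le2(\eta-\bar\xi_n)$, which is negative if $\eta<\bar\xi_n$. When $\bar\xi_n<0$, use $a_2$ in place of $a_1$. So almost surely, for every $n$, some direction has a positive population derivative and a negative sample derivative.
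\end{exmp}

\subsection{Directions with derivative zero}

The proof of 2(b) uses only the mass of the orthant. We now find what a zero derivative implies without that hypothesis. The following lemma is due to \citet[Thm.~3.1]{LNH} when $V$ has a single edge. Its proof uses the fact that Sec.~\ref{sec:means} is valid for any symmetric compatibility relation on $S$, since the resulting orthant space is again a CAT(0) Euclidean cone \citep[Sec.~2]{BL}.

\begin{lem}\label{lem:exit}
Suppose that $Z=\bar T_\nu$ contains every edge of $E$, and that $V\in\N$ has $D_\nu(V)<0$. Then $Z$ contains an edge of $V$.
\end{lem}

\begin{proof}
Suppose not. Declare every edge of $V$ compatible with every split outside $L$, and mark objects in the enlarged space with a tilde. Since $E_Z\subseteq(E\cup L)\setminus E_V$, no newly compatible pair meets $E_Z$. Also, no such pair lies within $L$ or within a tree of $\T_r$.

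The distance between two trees depends only on compatibilities among their edges. So $\tilde F_\nu=F_\nu$ on the open orthant of $Z$. The normal space of $E_Z$ uses only edges in $L$ and is unchanged, as are its metric and the projection onto it. By Cor.~\ref{cor:der}, applied to $E_Z$, the perpendicular derivatives at $Z$ are unchanged, and so they are nonnegative. The inequality in Cor.~\ref{cor:der} now shows that $Z$ is a local minimizer of $\tilde F_\nu$. By convexity it is the mean of $\nu$ in the enlarged space.

Let $t>0$ and $T\in\T_r$, and let $\beta$ run from $tV$ to $\pi T$ with least energy in time $1$. Then $\beta(s)+s(T-\pi T)$ is a path in the enlarged space, so $\tilde d^{\,2}(tV,T)\le d^2(tV,\pi T)+\norm{T-\pi T}^2$. Subtract $\norm T^2$, integrate, and apply \eqref{eq:var} to get
\[
t^2\norm V^2+tD_\nu(V)\ge\tilde F_\nu(tV)\ge\tilde F_\nu(Z)+\tilde d^{\,2}(tV,Z)\ge\tilde F_\nu(Z)+t^2\norm V^2 .
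\]
The last step holds because $V$ and $Z$ have no common edge. Letting $t\to\infty$ gives $D_\nu(V)\ge0$, a contradiction.
\end{proof}

\begin{thm}\label{thm:null}
Suppose that $F'_\mu(\bar T,\bar T+V)=0$ and that $\ip V{\pi T}$ is not $\mu$-almost surely zero. Let $A_n$ be the event that $\bar T_n$ contains every edge of $\bar T$ and at least one edge of $V$. Then $\Pr(A_n)>0$ for all large $n$, and with probability one $A_n$ occurs infinitely often.
\end{thm}

\begin{proof}
The sequence $nD_n(V)$ is a random walk whose steps have mean zero and are not almost surely zero. Such a walk is almost surely negative infinitely often \citep{CF}; this step is taken from \citet{LVNH}. Thm.~\ref{thm:slln} and Lem.~\ref{lem:exit} now give the second claim.

For the first, the set $B=\{T:\ip V{\pi T}>0\}$ has positive mass. Put $\nu=(1-\eta)\mu+\eta\,\mu(\cdot\mid B)$ with $0<\eta<1$. Then $D_\nu(V)<0$, and $|F_\nu(Z)-F_\mu(Z)|\le C\eta\norm Z$ for a constant $C$. The argument of \eqref{eq:stab} shows that $\bar T_\nu$ contains every edge of $E$ when $\eta$ is small. For samples from this $\nu$, almost surely for all large $n$, the mean $\bar T_n$ contains $E$ and $D_n(V)<0$. Then $A_n$ holds by Lem.~\ref{lem:exit}, so $\nu^{\otimes n}(A_n)\to1$. Since $\nu$ is absolutely continuous with respect to $\mu$, we get $\mu^{\otimes n}(A_n)>0$ for large $n$.
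\end{proof}

If $\bar T$ is one edge short of a maximal topology, then $A_n$ says exactly that $\bar T_n$ lies in the open orthant of $\bar T+V$, which is the original conclusion. In general ``at least one edge'' cannot be improved to ``every edge'', as $V=2a_1+b_1$ in Example~\ref{ex} shows. The hypothesis on $\ip V{\pi T}$ cannot be omitted either, since $\mu$ could be a point mass at a degenerate tree.

\end{document}
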